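\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xs}{x^\star}
\newcommand{\BBM}{\mathrm{BBM}}
\newcommand{\BBCR}{\mathrm{BBCR}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Diversity Makes Batched Thompson Sampling\\ Constant-Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for batched Bayesian optimization often make the points of a batch repel each other. We determine what repulsion achieves when a batch is judged by its best point. We study a Determinantal Point Process (DPP) that includes each point with probability proportional to its posterior probability of being optimal, capped at one. For independent arms with arbitrary priors and observation laws, and for every batch size and horizon, this rule misses the maximizer at most $198$ times as often in expectation as the Bayes-optimal policy with batches of distinct points. A guarantee of this kind was known for batch size one. For larger batches it fails for independent Thompson Sampling, for every coupling of Thompson samples, and for DPP-Thompson Sampling. The separation persists under every nondegenerate Gaussian process prior on a finite domain. There, those three methods miss $\Omega(\sqrt T)$ times in $T$ rounds and have batch regret $\Omega(\log T)$. The capped rule with batch size $B\ge2$ misses in round $t$ with probability $t^{-B/2}$ up to logarithms, which is optimal, and its batch regret is bounded uniformly in $T$.
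\end{abstract}

\section{INTRODUCTION}

An experimenter who can run $B$ evaluations in parallel has to decide how different they should be. Thompson Sampling (TS) offers a simple answer: draw $B$ points independently from the posterior distribution of the maximizer \citep{kandasamy}. Such batches are often redundant. \citet{nava} therefore proposed DPP-TS, which reweights them by a determinant, and evaluated it by the regret of the best point in each batch. Their experiments favor diversity. Their regret bound, however, has the same leading term as their bound for independent sampling.

This leaves two questions. Can diversity change the order of growth of the regret? And is a diversified Thompson rule close to the best possible batch policy? Comparing two upper bounds settles neither. The second question requires a comparison with the Bayes-optimal policy, which plans over the whole horizon and knows how informative every future evaluation will be.

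\subsection{Our Contribution}

We answer both questions for a rule that we call Capped DPP-TS. Our main result (Theorem~\ref{thm:main}) concerns independent arms. It shows that the expected number of batches missing the maximizer is within an absolute constant of the Bayes optimum. The constant does not depend on the prior, the observation laws, the number of arms, the batch size or the horizon. The rule uses nothing but the current distribution of the maximizer. The same theorem gives a factor $O(\log^2B)$ for the practice of redrawing duplicate Thompson samples.

We then turn to correlated Gaussian process priors on a finite domain (Theorems~\ref{thm:gpupper} and~\ref{thm:gplower}). Each slot of a capped batch reduces the probability of a miss by a factor of about $t^{-1/2}$, and two slots already make the cumulative batch regret bounded. Independent TS and DPP-TS obtain neither improvement, for any batch size. Negative correlation between Thompson samples is not enough, because the inclusion probabilities themselves have to change.

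\section{BACKGROUND}

\paragraph{Batch Bayesian Optimization}
The domain $\X$ has $N>B$ points. Each point has a random \emph{record} $\omega_x=(f(x),y_{x,1},y_{x,2},\dots)$, where $f(x)\in\mathbb R$ is its value and $y_{x,k}$, an element of a standard Borel space, is the outcome of its $k$-th evaluation. The joint law of the records is known. The maximizer of $f$ is $\xs$, with ties broken by a fixed order.

In round $t$, a \emph{policy} uses the history $D_{t-1}$ and independent randomness to choose a set $X_t$ of at most $B$ points, and evaluates each of them once. A \emph{policy with repeats} may spend its $B$ evaluations on a multiset. We write $\PP_t$ and $\E_t$ for conditioning on $D_{t-1}$, and set
\[
p_t(x)=\PP_t(\xs=x),\qquad q_t(x)=\PP_t(x\in X_t),\qquad p_t(A)=\sum_{x\in A}p_t(x).
\]
Given $D_{t-1}$, the batch $X_t$ is independent of the records.

\paragraph{Independent Arms}
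In this model the records $\omega_x$ are independent, and their laws are otherwise arbitrary. It covers stochastic bandits with a product prior and any likelihood, as well as learning curves that advance when evaluated. Each observation conditions a single record, so the records remain independent given $D_{t-1}$.

\paragraph{Gaussian Processes}
In the GP model, $f\sim\mathcal N(\mu,K)$ with $K$ nonsingular, and an evaluation returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. We write $\mu_t(x)$ and $\sigma_t(x)$ for the mean and standard deviation of $f(x)$ given $D_{t-1}$.

\paragraph{Regret Minimization}
The Bayes Batch Cumulative Regret of \citet{nava}, which follows \citet{contal}, and its zero-one version, the number of Bayes Batch Misses, are
\[
\BBCR_T=\sum_{t=1}^T\E\Big[f(\xs)-\max_{x\in X_t}f(x)\Big],\qquad
\BBM_T=\sum_{t=1}^T\PP(\xs\notin X_t).
\]
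Let $\OPT_T$ be the infimum of $\BBM_T$ over all policies.

\paragraph{Determinantal Point Processes}
If $L$ is an orthogonal projection of rank $B$ on $\mathbb R^{\X}$, then $P(X)=\det L_X$ is a distribution on sets of size $B$. It includes $x$ with probability $L_{xx}$ and can be sampled in polynomial time \citep{kulesza}. Every vector in $[0,1]^{\X}$ with sum $B$ is the diagonal of such a projection \citep{horn}. \citet{loonis} give an explicit construction.

\section{RELATED WORK}

\paragraph{Batched TS and DPPs}
\citet{kathuria} combined DPPs with confidence bounds. The DPP-TS rule of \citet{nava} draws a tuple $X$ with probability proportional to $\prod_bp_t(x_b)\det(I+\sigma^{-2}(K_t)_X)$, where $K_t$ is the posterior covariance. Recent work improves the regret bounds of parallel GP algorithms \citep{sugiura,takeno}. Those bounds are compared with sequential bounds, and not with the optimal batch policy for the given prior.

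\paragraph{Competing with the Bayes-Optimal Policy}
The closest result is due to \citet{sellke}. Confirming a conjecture of \citet{guha}, they prove that sequential TS makes at most twice as many mistakes as any policy when the arms are independent. We adopt their model of independent records. Their theorem is the case $B=1$ of our question, with the sharp constant. For $B>1$ a miss belongs to a whole batch, and a suboptimal evaluation costs nothing if the maximizer is in another slot. Our proof is built around this difficulty. It also uses the idea, from \citet{osss}, of resampling the coordinates that a decision tree has read.

\paragraph{Capped Proportional Allocation}
Capped inclusion probabilities are standard in survey sampling, and appear in particle filters \citep{fearnhead} and in adversarial bandits with multiple plays \citep{uchiya}. In scheduling with unknown job lengths, capped proportional sharing is $2$-competitive for weighted completion time \citep{beaumont}. The weights there are fixed, whereas ours are posterior probabilities that move with every observation.

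\paragraph{Several Plays per Round}
Multiple-play TS \citep{komiyama15} targets the sum of the rewards in a batch. Top-two TS \citep{russo} redraws until it finds a second candidate, but evaluates one arm per round. \citet{bhaskara} obtain horizon-independent regret from a few probes per round, by comparing the best \emph{realized} reward with the best mean. Our batches are scored by their true values. That near-ties govern Bayesian rates is known for a single recommendation \citep{komiyama23}.

\section{THE CAPPED DPP FRAMEWORK}

\subsection{The tail and the threshold}

Two numbers summarize a distribution $p$ on $\X$:
\begin{equation}\label{eq:taulambda}
\tau=\min_{|A|\le B}\big(1-p(A)\big),\qquad
\lambda=\min_{|H|<B}\frac{1-p(H)}{B-|H|}.
\end{equation}
The \emph{tail} $\tau$ is the smallest possible miss probability. The \emph{threshold} $\lambda$ acts as the price of a slot. Both are found by sorting $p$, and $\tau>0$ implies $\lambda>0$. We write $\tau_t,\lambda_t$ for their values at $p_t$. Since
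\[
\sum_x\min\{\lambda,p(x)\}=\min_{H\subseteq\X}\big(\lambda|H|+1-p(H)\big)=\lambda B,
\]
the following probabilities sum to $B$.

\begin{definition}[Capped DPP-TS]\label{def:cap}
If $\tau_t=0$, the batch is the support of $p_t$. Otherwise it is drawn from a projection DPP with inclusion probabilities
\[
q_t(x)=\min\{1,\;p_t(x)/\lambda_t\}.
\]
\end{definition}

\begin{algorithm}[h]
\caption{Capped DPP-TS}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Compute $p_t$, $\tau_t$ and $\lambda_t$
\If{$\tau_t=0$} let $X_t$ be the support of $p_t$
\Else{} form a projection $L_t$ with diagonal $\min\{1,p_t/\lambda_t\}$ and draw $X_t$ from its DPP
\EndIf
\State Evaluate the points of $X_t$ and update the posterior
\EndFor
\end{algorithmic}
\end{algorithm}

For $B=1$ this is TS. In general it belongs to the DPP-BBO family of \citet{nava}, with kernel $(L_t)_{xz}/\sqrt{p_t(x)p_t(z)}$. With independent arms, each $p_t(x)$ is a one-dimensional integral. Our analysis uses only the inclusion probabilities, so any fixed-size design with these marginals may replace the DPP.

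\subsection{Diverse policies}

\begin{definition}[Diverse Policy]\label{def:diverse}
Let $\alpha,\beta\ge1$. A policy is $(\alpha,\beta)$-diverse if, in every round,
\begin{align}
q_t(x)&\ge\alpha^{-1}\min\{1,p_t(x)/\lambda_t\}\quad\text{for all $x$, whenever $\tau_t>0$,}\label{eq:explore}\\
\PP_t(\xs\notin X_t)&\le\beta\tau_t.\label{eq:cover}
\end{align}
\end{definition}

We consider two further rules, both of which play the support of $p_t$ when $\tau_t=0$. \emph{Redrawing} takes independent samples from $p_t$ until $B$ distinct points have appeared. The \emph{hard-core DPP} draws a set of size $B$ with probability proportional to $\prod_{x\in X}p_t(x)$. Let $h_B=\sum_{k=1}^B1/k$.

\begin{proposition}\label{prop:rules}
Capped DPP-TS is $(1,2)$-diverse, redrawing is $(6,1+h_B)$-diverse, and the hard-core DPP is $(2,B+1)$-diverse.
\end{proposition}

The proof is in Appendix~\ref{app:rules}.

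\section{BAYESIAN REGRET BOUNDS}

\subsection{Competitive bound for independent arms}

\begin{theorem}[Competitive Bound]\label{thm:main}
Suppose the arms are independent. For every $B$ and $T$, every $(\alpha,\beta)$-diverse policy satisfies
\[
\BBM_T\le\Big(3\beta+\tfrac{48}{5}\alpha\beta+\tfrac{216}{5}\alpha\beta^2\Big)\OPT_T\le56\,\alpha\beta^2\,\OPT_T .
\]
In particular, Capped DPP-TS satisfies $\BBM_T\le198\,\OPT_T$.
\end{theorem}

The rule does not depend on $T$, so summation by parts gives the same factor for discounted misses. Against competitors with repeats the factor is at most $198B$. Indeed, a round with repeats can be simulated by playing its support for $B$ rounds.

The proof is in Appendix~\ref{app:main}. We run a competitor on the same records and replay its rounds at a pace chosen in the analysis. When its next batch has miss probability at least $\tau_t/3$, that batch pays for our round. Its evaluations that we do not copy are then recorded as debts. When its miss probability is smaller, it must owe this advantage to evaluations that we have not yet made. Independence then forces our batch to repay debts at a rate of order $\tau_t$. The debts are priced so that each is worth at least $\lambda_t$ under every later posterior, while those from one round together cost at most one miss.

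\subsection{BBCR bounds for Gaussian process priors}

In the next two theorems, the constants $c,C>0$ may depend on $\mu,K,\sigma,N,B$ and $\kappa$, but not on $t$ or $T$.

\begin{theorem}[Optimal Exponent and Bounded BBCR]\label{thm:gpupper}
In the GP model with $B\ge2$, Capped DPP-TS satisfies
\[
\PP(\xs\notin X_t)\le C\Big(\frac{\log^3t}{t}\Big)^{B/2}\quad(t\ge2),
\qquad\qquad\sup_T\BBCR_T<\infty .
\]
Every policy, even with repeats, has $\PP(\xs\notin X_t)\ge c\,t^{-B/2}$.
\end{theorem}

Thus $\BBM_T=O(\log^4T)$ for $B=2$, and $\BBM_T=O(1)$ for $B\ge3$.

\begin{theorem}[Lower Bound for TS and DPP-TS]\label{thm:gplower}
In the GP model, consider a policy, possibly with repeats, such that $q_t(x)\le\kappa\,p_t(x)$ always holds for a constant $\kappa\ge1$. Then for all sufficiently large $T$,
\[
\BBM_T\ge c\sqrt T,\qquad\BBCR_T\ge c\log T .
\]
\end{theorem}

Any coupling of $B$ Thompson samples meets the condition with $\kappa=B$. Under DPP-TS, the law of one point given the others is $p_t$ reweighted by a factor between $1$ and $1+\sigma^{-2}\max_xK_{xx}$. So DPP-TS meets it with $\kappa=B(1+\sigma^{-2}\max_xK_{xx})$. Both theorems are proved in Appendix~\ref{app:gp}.

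\section{COMPARISONS}

The table bounds the worst-case ratio $\BBM_T/\OPT_T$ over independent arms and horizons, for a fixed $B\ge2$.

\begin{center}
\begin{tabular}{lcc}
Rule & Lower bound & Upper bound\\\hline
TS, any coupling of Thompson samples, DPP-TS & $\infty$ & \\
The $B$ most probable points & $\infty$ & \\
Hard-core DPP & $B+1$ & $112(B+1)^2$\\
Redrawing & $1+h_B$ & $336(1+h_B)^2$\\
Capped DPP-TS & $2$ & $198$
\end{tabular}
\end{center}

The upper bounds combine Theorem~\ref{thm:main} with Proposition~\ref{prop:rules}. The first row follows from Theorems~\ref{thm:gpupper} and~\ref{thm:gplower} with $K=I$.

For the other rows, take $B$ arms with values uniform on $[0,1]$ and uninformative evaluations. Add an arm whose value is $2$ with a small probability $\varepsilon$, and $-1$ otherwise. If one evaluation reveals this arm, then $\OPT_T\le1$, while the $B$ most probable points miss $\varepsilon T$ times. If it is also uninformative, then $\OPT_T=\varepsilon T$. The last three rules then include it with probabilities asymptotic to $B^2\varepsilon$, $Bh_B\varepsilon$ and $B\varepsilon$ as $\varepsilon\to0$. Each inclusion displaces an arm of probability $(1-\varepsilon)/B$, which gives the stated lower bounds. So among these rules only capping has a ratio bounded in $B$.

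Independence cannot be dropped from Theorem~\ref{thm:main}. Take $B+1$ equally likely uninformative arms, and one arm that is never optimal but whose evaluation reveals $\xs$. Then $\OPT_T\le1$, while the capped rule misses $T/(B+1)$ times.

\section{CONCLUSIONS}

Capping the Thompson probabilities yields batches that miss the maximizer within a constant factor of the Bayes optimum, for all independent arms. Under Gaussian process priors it attains the optimal exponent $B/2$ and bounded batch regret, which TS and DPP-TS do not. We have not determined the best constant, which lies between $2$ and $198$. The competitive bound concerns misses, and we leave open an analogue for BBCR. The Gaussian process bounds describe the dependence on the horizon for a fixed finite problem, and their constants are not uniform over domains.

\appendix

\section{PROPERTIES OF THE SAMPLING RULES}\label{app:rules}

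\begin{proof}[Proof of Proposition~\ref{prop:rules}]
We drop the index $t$ and assume $\tau>0$. Let $A$, with $|A|=B$, and $H$ attain the two minima in \eqref{eq:taulambda}.

\emph{Capped DPP-TS.} We have $p(x)=\lambda q(x)$ whenever $q(x)<1$, and $\sum_xq(x)=B$. Hence the miss probability is
\[
\lambda\sum_xq(x)(1-q(x))\le\lambda\sum_{x\in A}(1-q(x))+\lambda\sum_{x\notin A}q(x)=2\lambda\sum_{x\notin A}q(x)\le2\tau .
\]

\emph{Redrawing.} Let each $x$ arrive at an independent exponential time of rate $p(x)$. The first $B$ arrivals have the law of the batch. For $B$ points other than $x$ to arrive by time $1/(2\lambda)$, at least $B-|H|$ must come from outside $H$. The expected number of such arrivals is at most $(B-|H|)/2$. By Markov's inequality,
\[
q(x)\ge\tfrac12\big(1-e^{-p(x)/(2\lambda)}\big)\ge\tfrac16\min\{1,p(x)/\lambda\}.
\]

At time $u$, suppose $k$ points of $A$ have not arrived and have total mass $R$. Put $Z_u=R/k$, with $Z_u=0$ if $k=0$. The next arrival from $A$ removes expected mass at least $R/k$, so $Z$ is a supermartingale. Let $\Theta$ be the time of the $B$-th arrival. By then, the number of arrivals from outside $A$ equals the number of missing points of $A$. The missing mass of $A$ is therefore the sum of $Z_\Theta$ over these outside arrivals. By optional stopping, its mean is at most the expected sum of $Z_u$ over their arrival times $u$. They arrive at rate at most $\tau$, so this is at most $\tau\,\E\int_0^\infty Z_u\,du$. A state $(k,R)$ lasts for mean time $1/R$, so the integral has mean $h_B$. The miss probability is at most $\tau+\tau h_B$.

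\emph{Hard-core DPP.} We use estimates familiar from volume sampling \citep{guruswami}. Let $e_k$ be the $k$-th elementary symmetric polynomial. The miss probability is $(B+1)e_{B+1}(p)/e_B(p)$. Every set of size $B+1$ has a point outside $A$, so $e_{B+1}(p)\le\tau e_B(p)$. Every set of size $B$ has at least $B-|H|$ points outside $H$, so $e_B(p_{-x})\le\lambda e_{B-1}(p_{-x})$, where $p_{-x}$ omits coordinate $x$. Thus
\[
q(x)=\frac{p(x)e_{B-1}(p_{-x})}{p(x)e_{B-1}(p_{-x})+e_B(p_{-x})}\ge\frac{p(x)}{p(x)+\lambda}\ge\tfrac12\min\{1,p(x)/\lambda\}.\qedhere
\]
\end{proof}

\section{PROOF OF THE COMPETITIVE BOUND}\label{app:main}

\subsection{What an adaptive search can learn}

In this subsection the records are independent and $p$ is the law of $\xs$. A \emph{search} is a deterministic procedure that opens whole records one at a time. It chooses the next point, or stops, according to the records opened so far. Let $U$ be the set of opened points. The \emph{transcript} is the sequence of opened points and their records. Two facts are immediate from independence and the definition.
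\begin{itemize}
\item[(S1)] The event $\{x\in U\}$ depends only on the records of points other than $x$.
\item[(S2)] Given the transcript, the unopened records have their original product law.
\end{itemize}

\begin{lemma}\label{lem:resample}
For every search and every fixed $V\subseteq\X$, there is a random point $J$ with law $p$, independent of the transcript, such that
\[
\PP(J\ne\xs)\le2\,\PP(\xs\in U\cap V)+2\,\E\,p(U\setminus V).
\]
\end{lemma}

\begin{proof}
Comparisons between values of different points use the tie-breaking order. Take an independent copy $f'$ of $f$. Form $f_1$ from $f$ by substituting $f'$ on $U\cap V$, and form $f_2$ by substituting $f'$ on all of $U$. Let $J_1$ and $J$ be their maximizers. By (S2), $f_2$ has the law of $f$ and is independent of the transcript.

If $J_1\ne\xs$, then either $\xs\in U\cap V$, or some $x\in U\cap V$ has $f'(x)>\max_{z\ne x}f(z)$. By (S1),
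\[
\PP\Big(x\in U,\ f'(x)>\max_{z\ne x}f(z)\Big)=\PP(x\in U,\ \xs=x).
\]
Summing over $x\in V$ gives $\PP(J_1\ne\xs)\le2\,\PP(\xs\in U\cap V)$.

If $J\ne J_1$, then either $J\in U\setminus V$, or some $x\in U\setminus V$ has $f(x)>\max_{z\ne x}f_2(z)$. The first event has probability $\E\,p(U\setminus V)$. For the second, let $F_x(v)$ be the probability that the value $v$ at $x$ beats $\max_{z\ne x}f(z)$. On $\{x\in U\}$ the transcript determines $f(x)$, and $f_2$ is independent of the transcript. Hence
\[
\PP\Big(x\in U,\ f(x)>\max_{z\ne x}f_2(z)\Big)=\E\big[\ind\{x\in U\}F_x(f(x))\big]=\PP(x\in U)\,p(x),
\]
where the last step uses (S1). Summing over $x\notin V$ gives $\PP(J\ne J_1)\le2\,\E\,p(U\setminus V)$.
\end{proof}

A \emph{labelled search} also announces a set $H_x$ with $|H_x|<B$ just before it opens $x$, and outputs a set $A$ with $|A|\le B$ when it stops. Each of these sets depends only on the records opened earlier.

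\begin{lemma}\label{lem:step}
Suppose $\tau>0$, and let $V=\{x:p(x)\ge\lambda\}$. For a labelled search, put
\[
c=\PP(\xs\notin A),\qquad g=\PP(\xs\in U\cap V),\qquad
G=\E\sum_{x\in U\setminus V}\frac{p(x)}{\lambda}\cdot\frac{\ind\{\xs\notin H_x\}}{B-|H_x|}.
\]
Then $\frac34\tau\le c+2g+4G$.
\end{lemma}

\begin{proof}
Fix $m\ge0$. Interrupt the search just before it opens a point $x$ that would bring the $p$-mass of the opened points outside $V$ above $m$. Let $E_m$ be the event that this happens. Set $Y_m=H_x$ on $E_m$, and $Y_m=A$ otherwise. The interrupted procedure is itself a search, and its transcript determines $Y_m$. Define
\[
Z_m=\frac{\ind\{\xs\notin Y_m\}}{1-p(Y_m)},
\]
whose denominator is at least $\tau$.

Apply Lemma~\ref{lem:resample} to the interrupted search. It gives a point $J$ with $\PP(J\ne\xs)\le2g+2m$. With $J$ in place of $\xs$, the variable $Z_m$ would have mean exactly one. Therefore $\E Z_m\ge1-(2g+2m)/\tau$. The complement of $E_m$ contributes at most $c/\tau$ to this mean, so
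\begin{equation}\label{eq:Zm}
\E[Z_m\ind_{E_m}]\ge1-\frac{c+2g+2m}{\tau}.
\end{equation}
A point $x\in U\setminus V$ causes the interruption for an interval of values of $m$ of length $p(x)$. Hence
\[
\int_0^\infty Z_m\ind_{E_m}\,dm=\sum_{x\in U\setminus V}p(x)\,\frac{\ind\{\xs\notin H_x\}}{1-p(H_x)}.
\]
By \eqref{eq:taulambda}, $1-p(H_x)\ge\lambda(B-|H_x|)$, so the right side has mean at most $G$. Integrating \eqref{eq:Zm} over $0\le m\le\tau/4$ gives $G\ge\frac3{16}\tau-\frac14(c+2g)$.
\end{proof}

\subsection{Replaying the competitor}

Fix a competing policy. By conditioning on its random seed, we may assume that it is deterministic. Run it on the same records as the diverse policy, and let $A_1,\dots,A_T$ be its batches. The symbols $X_t$, $D_{t-1}$, $\PP_t$ and $\tau_t$ refer to the diverse policy. The following bookkeeping exists only in the analysis.

Keep a pointer $s_t$, starting from $s_1=1$, and put
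\[
c_t=\PP_t(\xs\notin A_{s_t}).
\]
Each point has a queue of \emph{tickets}, initially empty. There are two kinds of round.
\begin{itemize}
\item If $c_t\ge\tau_t/3$, round $t$ is a \emph{replay round}. Each $x\in A_{s_t}\setminus X_t$ receives a ticket with \emph{date} $s_t$ and \emph{label} $A_{s_t}\cap X_t$. We set $s_{t+1}=s_t+1$.
\item Otherwise round $t$ is a \emph{repayment round}. Each $x\in X_t$ with a nonempty queue loses its oldest ticket. We set $s_{t+1}=s_t$.
\end{itemize}
The pointer and the kind of round $t$ are determined by $D_{t-1}$, and $s_t\le t$. Every label has fewer than $B$ points. The queues depend on the competitor's batches, so $D_{t-1}$ need not determine them.

\begin{lemma}\label{lem:search}
Fix $t\le T$ and condition on $D_{t-1}$. There is a labelled search that opens exactly the points whose queue is nonempty at the start of round $t$, announces for each the label of its oldest ticket, and outputs $A_{s_t}$.
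\end{lemma}

\begin{proof}
Call a ticket \emph{outstanding} if it is in a queue at the start of round $t$. Tickets leave in order of date. So $D_{t-1}$ and $A_1,\dots,A_s$ determine the tickets of date at most $s$, their labels, and which of them are outstanding.

The search goes through $s=1,\dots,s_t$. On reaching $s$, it knows $A_1,\dots,A_{s-1}$ and has opened exactly the points with an outstanding ticket of date less than $s$. We claim that it can compute $A_s$. For this it needs the outcomes seen by the competitor in its first $s-1$ rounds. These are available for every opened point.

Let $x$ be unopened, and consider a round $s'<s$ with $x\in A_{s'}$. Either the diverse policy evaluated $x$ in the round that replayed $A_{s'}$, or $x$ received a ticket of date $s'$. That ticket is not outstanding, so the diverse policy evaluated $x$ in the round that removed it. Different $s'$ lead to different rounds, all before $t$. Thus $D_{t-1}$ contains at least as many outcomes of $x$ as the competitor has seen, which proves the claim.

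If $s=s_t$, the search outputs $A_s$. Otherwise it finds the unopened points with an outstanding ticket of date $s$. For each of them this is the oldest ticket in the queue. The search announces its label and opens the point, taking these points in a fixed order.
\end{proof}

\subsection{The bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the competitor's expected number of misses. Let $M_1$ and $M_2$ be the expected numbers of misses of the diverse policy in replay rounds and in repayment rounds.

Each batch of the competitor is replayed at most once. By \eqref{eq:cover},
\begin{equation}\label{eq:M1}
M_1\le\beta\,\E\sum_{t\text{ replay}}\tau_t\le3\beta\,\E\sum_{t\text{ replay}}c_t\le3\beta M .
\end{equation}

Give a ticket with label $H$ the \emph{value} $\ind\{\xs\notin H\}/(B-|H|)$. A replay round issues at most $B-|H|$ tickets, all with label $H=A_{s_t}\cap X_t$. Their total value is at most $\ind\{\xs\notin A_{s_t}\}+\ind\{\xs\notin X_t\}$. Moreover, $\xs$ receives a ticket only if $\xs\notin X_t$. Let $W_t$ be the value removed in round $t$, and let $w_t$ indicate that a ticket of $\xs$ is removed. Since a ticket is removed at most once,
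\begin{equation}\label{eq:budget}
\E\sum_tW_t\le M+M_1,\qquad\E\sum_tw_t\le M_1 .
\end{equation}

Now condition on $D_{t-1}$ in a repayment round. The records are independent, and $\tau_t>0$. Apply Lemma~\ref{lem:step} to the search of Lemma~\ref{lem:search}, for which $c=c_t<\tau_t/3$. The batch $X_t$ is conditionally independent of the records, so
\[
\E_tW_t=\E_t\sum_{x\in U}q_t(x)\frac{\ind\{\xs\notin H_x\}}{B-|H_x|},\qquad
\E_tw_t=\E_t\sum_{x\in U}q_t(x)\ind\{\xs=x\}.
\]
By \eqref{eq:explore}, $G\le\alpha\E_tW_t$ and $g\le\alpha\E_tw_t$. The lemma gives
\[
\tfrac5{12}\tau_t\le\alpha\,\E_t[4W_t+2w_t].
\]
Summing over repayment rounds and using \eqref{eq:cover} and \eqref{eq:budget},
\[
M_2\le\tfrac{12}5\alpha\beta\,(4M+6M_1).
\]
Together with \eqref{eq:M1}, this yields $M_1+M_2\le\big(3\beta+\frac{48}5\alpha\beta+\frac{216}5\alpha\beta^2\big)M$. It remains to take the infimum over competitors.
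\end{proof}

\section{PROOFS FOR GAUSSIAN PROCESS PRIORS}\label{app:gp}

Constants $c,C$ may change from line to line. Let $n_s(x)$ be the number of evaluations of $x$ before round $s$. We use the standard bound $\sigma_s^2(x)\le(K_{xx}^{-1}+n_s(x)\sigma^{-2})^{-1}$. The posterior is nondegenerate, so every $p_s(x)$ is positive.

\subsection{The bounds for Capped DPP-TS}

For $0\le k\le B$, let $\tau_s^{(k)}=\min_{|A|\le k}(1-p_s(A))$. As a minimum of martingales, it is a supermartingale in $s$. By \eqref{eq:taulambda},
\begin{equation}\label{eq:lamtau}
\lambda_s\le\tau_s^{(k)}\qquad(0\le k<B).
\end{equation}
Fix $t\ge2$, and put $\varepsilon=t^{-2B-4}$ and $\Lambda=2\log(1/\varepsilon)$. Integrating the maximal inequality for nonnegative supermartingales over levels in $[\varepsilon,1]$ gives
\begin{equation}\label{eq:ville}
\E\max_{t\le s\le2t}\tau_s^{(k)}\le\varepsilon+\Lambda\,\E\tau_t^{(k)}.
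\end{equation}

Let $\mathcal E$ be the event that $|f(x)-\mu_s(x)|\le\sqrt\Lambda\,\sigma_s(x)$ for all $x$ and all $s\le2t$. Then $\PP(\mathcal E^c)\le2tN\varepsilon$, and on $\mathcal E$ we have $\max f-\min f\le C\sqrt\Lambda$. If $p_s(z)\ge\varepsilon$, then $\PP_s(f(z)\ge f(x))\ge\varepsilon$ for every $x$. This forces $\mu_s(x)-\mu_s(z)\le\sqrt\Lambda(\sigma_s(x)+\sigma_s(z))$. Hence, on $\mathcal E$ and for $s\le2t$,
\begin{equation}\label{eq:close}
p_s(z)\ge\varepsilon\quad\Longrightarrow\quad f(x)-f(z)\le C\sqrt{\frac{\Lambda}{1+\min\{n_s(x),n_s(z)\}}}\quad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:ties}
Let $\Delta_k$ be the smallest range of $f$ over a set of $k+1$ points. For $1\le j\le B$ and $h>0$,
\[
\E\prod_{k=1}^j\min\{1,h/\Delta_k^2\}\le Ch^{j/2}.
\]
\end{lemma}

\begin{proof}
The differences $f(x)-f(z)$ within a set of $k+1$ points span a $k$-dimensional space of linear forms. We can therefore choose, in turn, linearly independent differences $d_1,\dots,d_j$ with $|d_k|\le\Delta_k$. There are finitely many possible lists of forms, and each has a bounded joint density because $K$ is nonsingular. Sum over the lists and use $\int_{\mathbb R}\min\{1,h/u^2\}\,du=4\sqrt h$.
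\end{proof}

\begin{lemma}\label{lem:tails}
Under Capped DPP-TS, $\E\tau_t^{(j)}\le C(\log^3t/t)^{j/2}$ for $1\le j\le B$ and $t\ge2$.
\end{lemma}

\begin{proof}
Put $\rho_{s,k}=\tau_s^{(k)}/\tau_s^{(k-1)}\le1$, so that $\tau_s^{(j)}=\prod_{k\le j}\rho_{s,k}$. Call a round $s\le2t$ \emph{live} if $\tau_s^{(j)}\ge N\varepsilon$.

Fix $k\le j$. Each of the $k+1$ most probable points has probability at least $\tau_s^{(k)}/N$. Let $z_s$ be the least evaluated of them. By \eqref{eq:lamtau}, $q_s(z_s)\ge\rho_{s,k}/N$. On $\mathcal E$, in a live round, \eqref{eq:close} applies to every pair of these points and gives $1+n_s(z_s)\le C\Lambda/\Delta_k^2$.

Let $\xi_s$ indicate that round $s$ is live and $z_s\in X_s$. Each such round increases the count of $z_s$, so $\sum_s\xi_s\le C\Lambda/\Delta_k^2$ on $\mathcal E$. The partial products of $\exp(\frac12\E_s\xi_s-\xi_s)$ form a supermartingale. Hence $\sum_s\E_s\xi_s\le2\sum_s\xi_s+\Lambda$ with probability at least $1-\varepsilon$. Also $\Delta_k^2\le C\Lambda$ on $\mathcal E$. Outside an event of probability $Ct\varepsilon$, we conclude that
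\[
\sum_{s\text{ live}}\rho_{s,k}\le C\Lambda^2/\Delta_k^2\qquad\text{for all }k\le j .
\]

Take $\delta=2^{-B}/\Lambda$ and $h=CB\Lambda^2/(\delta t)$, with the same $C$. Then all but at most $\delta t$ live rounds have $\rho_{s,k}\le h/\Delta_k^2$ for every $k\le j$. Thus, outside the same event,
\[
\frac1t\sum_{s=t+1}^{2t}\tau_s^{(j)}\le N\varepsilon+\prod_{k=1}^j\min\{1,h/\Delta_k^2\}+\delta\max_{t\le s\le2t}\tau_s^{(j)} .
\]
Take expectations, and use Lemma~\ref{lem:ties}, \eqref{eq:ville} and the monotonicity of $\E\tau_s^{(j)}$:
\[
\E\tau_{2t}^{(j)}\le2^{-B}\,\E\tau_t^{(j)}+C(\log^3t/t)^{j/2}.
\]
Since $2^{-B}<2^{-j/2}$, iteration proves the bound for powers of two. Monotonicity extends it to all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpupper}]
\emph{Miss probability.} This is at most $2\E\tau_t^{(B)}$ by Proposition~\ref{prop:rules}, so Lemma~\ref{lem:tails} applies.

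\emph{Batch regret.} Let $r_s=f(\xs)-\max_{x\in X_s}f(x)$, and let all sums run over $t<s\le2t$. We write $\tilde O$ to hide powers of $\log t$. Rounds with $r_s\le t^{-1/8}$ contribute at most $t^{-1/8}\sum_s\PP(\xs\notin X_s)=\tilde O(t^{-1/8})$ in expectation, because $B\ge2$.

Let $V_s=\{x:p_s(x)\ge\lambda_s\}$. Then $V_s\subseteq X_s$ and $1-p_s(V_s)\le B\lambda_s$. If $V_s$ is nonempty, the batch contains a point of probability at least $1/N$. If it is empty, then $q_s=Bp_s$. So for large $t$, the batch contains a point $z$ with $p_s(z)\ge\varepsilon$, except with probability at most $BN\varepsilon$. By Cauchy--Schwarz, these exceptions and $\mathcal E^c$ contribute $O(t\sqrt{t\varepsilon})=O(1/t)$ to $\sum_s\E r_s$.

In the remaining rounds $t^{-1/8}<r_s\le C\sqrt\Lambda$. By \eqref{eq:close}, either $\xs$ or $z$ is then \emph{young}, meaning that it has fewer than $n_0=\lceil C\Lambda t^{1/4}\rceil$ evaluations. For each $x$,
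\[
\PP_s(\xs=x,\ x\notin X_s)\le\lambda_sq_s(x),\qquad
\PP_s(x\in X_s,\ \xs\notin X_s)\le B\lambda_sq_s(x).
\]
There are at most $Nn_0$ evaluations of young points in total. So the expected number of remaining rounds is at most
\[
(B+1)\,\E\sum_s\lambda_s\,\#\{x\in X_s:x\text{ young}\}\le(B+1)Nn_0\,\E\max_{t\le s\le2t}\tau_s^{(1)}=\tilde O(t^{-1/4}),
\]
by \eqref{eq:lamtau}, \eqref{eq:ville} and Lemma~\ref{lem:tails}. Altogether $\sum_s\E r_s=\tilde O(t^{-1/8})$, which is summable over powers of two.

\emph{Optimality.} Number the points $1,\dots,N$. Let $\mathcal R$ be the set of $f$ whose first $B+1$ values are distinct, lie in $[0,1]$ and have range at most $\delta/\sqrt t$, and whose other values lie in $[-2,-1]$. Here $\delta>0$ is a small constant. The volume of $\mathcal R$ is at least $ct^{-B/2}$.

For $f\in\mathcal R$, let $f^0=f,f^1,\dots,f^B$ be obtained by cyclically shifting the first $B+1$ values. Their maximizers are distinct, so any batch misses at least one of them. The laws of $X_t$ given $f^0$ and given $f^i$ have Kullback--Leibler divergence at most $B\delta^2/(2\sigma^2)$. For small $\delta$, Pinsker's inequality gives
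\[
\sum_{i=0}^B\PP(\xs\notin X_t\mid f=f^i)\ge\tfrac12 .
\]
The shifts preserve $\mathcal R$ and Lebesgue measure, and the prior density is bounded below on $\mathcal R$, uniformly in $t$. Integrating over $\mathcal R$ proves the claim.
\end{proof}

\subsection{The lower bound for TS and DPP-TS}

\begin{proof}[Proof of Theorem~\ref{thm:gplower}]
Let $d=f(1)-f(2)$. For a constant $m\ge1$ chosen below and a power of four $t\ge4m^2$, define
\[
\mathcal R_t=\Big\{|f(1)+f(2)|\le1,\quad \tfrac m{\sqrt t}\le|d|<\tfrac{2m}{\sqrt t},\quad f(x)\in[-4,-3]\text{ for }x>2\Big\}.
\]
There are $c_0,C_0>0$, independent of $m$ and $t$, with
\[
\PP(\mathcal R_t)\ge c_0m/\sqrt t,\qquad\PP(|d|<m/\sqrt t)\le C_0m/\sqrt t .
\]
Draw a round $s$ uniformly from $\{1,\dots,t\}$, independently of everything else. Let $Q$ denote probability conditional on $\mathcal R_t$, and put $\eta=Q(\xs\notin X_s)$. We show that $\eta$ is bounded below.

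\emph{Few misses force both candidates into the batch.} Exchanging $f(1)$ and $f(2)$ preserves $\mathcal R_t$, exchanges the best and second-best points, and changes the prior density by a bounded factor. The resulting likelihood ratio of the first $t$ rounds has second moment at most $\exp(Btd^2/\sigma^2)\le\exp(4Bm^2/\sigma^2)$. By Cauchy--Schwarz,
\[
\eta':=Q(\{1,2\}\not\subseteq X_s)\le\eta+C_m\sqrt\eta ,
\]
where $C_m$ does not depend on $t$.

\emph{Both candidates must then remain probable.} Let $W$ be the event
\[
\min\{p_s(1),p_s(2)\}\ge\frac1{2\kappa}\qquad\text{and}\qquad\min\{n_s(1),n_s(2)\}\ge\frac t4 .
\]
If the first condition fails, the batch omits one of the two points with probability at least $1/2$, given the history and $f$. So it fails with $Q$-probability at most $2\eta'$. By Markov's inequality, with $Q$-probability at least $1-4\eta'$, at most $t/4$ of the first $t$ batches omit one of the two points. In that case the second condition holds whenever $s>t/2$. Hence $Q(W)\ge\frac12-6\eta'$.

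\emph{The posterior rules this out.} The event $W$ is determined by $s$ and $D_{s-1}$. On $W$, the posterior of $d$ is Gaussian with standard deviation at most $4\sigma/\sqrt t$. Both signs have probability at least $1/(2\kappa)$, so its mean is within $\sqrt{2\log(2\kappa)}$ standard deviations of zero. Therefore, on $W$,
\[
\PP_s(|d|\ge m/\sqrt t)\le\epsilon_m\,\PP_s(|d|<m/\sqrt t),
\]
where $\epsilon_m$ does not depend on $t$ and tends to zero as $m\to\infty$. Taking expectations on $W$ gives $Q(W)\le\epsilon_mC_0/c_0$. Choose $m$ so that this is at most $1/4$. Then $\eta'\ge1/24$, and so $\eta\ge c$.

It follows that
\[
\sum_{s\le t}\PP(\xs\notin X_s,\ \mathcal R_t)=t\,\eta\,\PP(\mathcal R_t)\ge c\sqrt t .
\]
Taking the largest admissible $t\le T$ proves the bound on $\BBM_T$. A miss on $\mathcal R_t$ costs at least $m/\sqrt t$, so every admissible $t\le T$ contributes at least a constant to $\BBCR_T$. The sets $\mathcal R_t$ are disjoint and there are $\Omega(\log T)$ of them, which proves the second bound.
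\end{proof}

\end{document}
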